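# LIMITS TO THE LINEARIZATION OF MIXED-INTEGER PROGRAMS WITH LINEAR FRACTIONAL FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

This paper concerns the maximization of a ratio of affine functions over a polytope when some of the variables must be integers. For continuous variables and a positive denominator, Charnes and Cooper [5] reduced the problem to one linear program with one extra variable. The numerator enters only the objective of that program, so a single system of constraints serves for all numerators. The reduction extends to 0–1 variables without adding integer variables, and general integers can be handled by binary expansion [3], [16]. He, Liu and Tawarmalani [9] showed that the transformation commutes with taking convex hulls. These results leave open whether a description with a few *general* integer variables can be transformed into another such description.

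Lower bounds on the number of integer variables are known for matching, cut, stable set and knapsack polytopes [10], [4], [15]. The general method, due to Cevallos, Weltge and Zenklusen [4], converts a formulation with $k$ integer variables into a linear program of accuracy $\delta$ that is larger by a factor $(1+k/\delta)^{O(k)}$. It cannot give large bounds on $k$ for polygons, which are always approximable with $O(1/\delta)$ sides, and the sets that matter below are polygons. The midpoint lemma of Lubin, Vielma and Zadik [12] applies to formulations that reproduce a nonconvex set point for point. We ask only that optimal values be reproduced. We know of no earlier lower bound on the number of integer variables that a denominator adds in this sense.

Our purpose is to show that the reduction of [5] does not extend to general integers, and to measure the failure. We let only the constant term $\alpha$ of the numerator vary. We admit any mixed-integer linear or semidefinite program whose constraints are free of $\alpha$ and whose objective is affine in $\alpha$, as in [5]. The following bounds hold even if the optimal value is required only within a factor of two.

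* With **one** integer variable and $m$ inequalities, the new program may need $\Omega(m)$ integer variables unless its size is $2^{\Omega(m)}$. The data of these examples have exponentially many digits, which is unavoidable for a bound that tolerates a factor of two.
* With **two** integer variables, four inequalities and $L$-digit data, it may need $\Omega(\log L)$ integer variables unless its size is $L^{\Omega(1)}$. Thus no bound on its size in terms of the dimensions of the problem is possible.

Both orders are best possible: exact mixed-integer linear programs of size $O(m)$ and $O(\log L)$, respectively, always exist. Size here counts variables and constraints, not digits. The hard examples are explicit except for one set of indices, which is obtained by counting.

## GENERAL MIXED-INTEGER LINEAR FRACTIONAL MODELS

We consider the problem

$$
\text{(1.1)}\qquad
\begin{aligned}
&\text{maximize} && \frac{c^Tx+\alpha}{d^Tx+\beta}\\
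&\text{subject to} && Ax\le b,\qquad x_1,\dots,x_p\ \text{integer}.
\end{aligned}
$$

Here $A$ is $m\times n$. All data other than the real parameter $\alpha$ are quotients of integers with at most $L$ binary digits. We assume that $\{x: Ax\le b\}$ is bounded, that the denominator is positive on it, and that the feasible set $X$ of (1.1) is nonempty. The optimal value is written $\varphi(\alpha)$. Logarithms are to base two.

The programs with which we try to replace (1.1) have the form

$$
\text{(1.2)}\qquad
\begin{aligned}
&\text{maximize} && \alpha\,t(w)+u(w)\\
&\text{subject to} && w\in Q=\Big\{w: G_0+\sum_i w_iG_i\succeq 0\Big\},\\
&&& z(w)=(w_1,\dots,w_k)\in\mathbb Z^k .
\end{aligned}
$$

The affine functions $t,u$ and the real symmetric matrices $G_i$ may depend in any way on the data of (1.1), except on $\alpha$. The *size* of (1.2) is the least $s\ge2$ that bounds both the number of variables and the order of the $G_i$. Diagonal $G_i$ give mixed-integer *linear* programs.

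Let $\psi(\alpha)$ be the largest of the optimal values (suprema) of $r$ such programs. They form an *exact replacement* if $\psi=\varphi$ on $[0,1]$. When $\varphi\ge0$ there, they form a *replacement within the factor $\rho$* if

$$
\text{(1.3)}\qquad \varphi(\alpha)/\rho\le\psi(\alpha)\le\rho\,\varphi(\alpha),\qquad 0\le\alpha\le1 .
$$

For $p=0$, the substitution of [5],

$$
\text{(2)}\qquad t=\frac1{d^Tx+\beta},\qquad y=tx,
$$

gives an exact linear replacement with $r=1$, $k=0$, $u=c^Ty$ and size $O(m)$. If $x_i$ is a 0–1 variable, one keeps it and adds $0\le y_i\le Ux_i$ and $0\le t-y_i\le U(1-x_i)$, where $U$ bounds $t$.

The obstacle for general integers is as follows. Under (2), points with a very large denominator come close to the origin of the $(t,u)$ plane. They can then be mixed into other solutions without doing much harm. If there are many of them, such mixing restores integrality, and the integer restrictions lose their force. We make this precise in three lemmas.

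**LEMMA 1:** Let $F\subset\mathbb R^k$ be a polytope with integer vertices and an integer point in its relative interior. For every $z$ in the affine hull of $F$ there are $z'\in F$ and $\mu$ with

$$
2^{-5\cdot 8^k}\le\mu\le1,\qquad \mu z+(1-\mu)z'\in\mathbb Z^k .
$$

PROOF: Let $\nu=\dim F$. If $\nu=0$, take $\mu=1$. Otherwise identify the affine hull with $\mathbb R^\nu$ and its integer points with $\mathbb Z^\nu$.

Pikhurko [13, Theorem 4] proved that a lattice polytope in $\mathbb R^\nu$ with an interior lattice point has one whose coefficient of asymmetry is at most $\kappa=8\nu\cdot15^{2^{2\nu+1}}$. With that point as origin, this means $-F\subset\kappa F$. Choose linearly independent vertices $f_1,\dots,f_\nu$. Then $\pm f_i/\kappa\in F$, and so

$$
\text{(3)}\qquad \sum_i\gamma_if_i\in F\quad\text{whenever all }|\gamma_i|\le\frac1{\nu\kappa}.
$$

Write $z=\sum\zeta_if_i$, and put $M=2\nu\kappa$ and $\delta=1/(2M^\nu)$. By Dirichlet's theorem on simultaneous approximation, there are integers $q,n_1,\dots,n_\nu$ with $1\le q\le M^\nu$ and $|q\delta\zeta_i-n_i|\le1/M$. Put $\mu=q\delta\in[\delta,\tfrac12]$ and

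$$
z'=\sum_i\frac{n_i-\mu\zeta_i}{1-\mu}\,f_i .
$$

Then $z'\in F$ by (3), and $\mu z+(1-\mu)z'=\sum n_if_i$ is integral. Finally $M=16\nu^2\,15^{2\cdot4^\nu}\le2^{9\cdot4^\nu}$, whence $1/\delta\le2^{10\nu4^\nu}\le2^{5\cdot8^k}$. Q.E.D.

**LEMMA 2:** Let $J$ be a nonempty finite set of integers, and let $z_j\in\mathbb Z^k$ for $j\in J$, repetitions being allowed. There are an index $l\in J$ and a polytope $F$ such that

(i) the vertices of $F$ are among the $z_i$ with $i\ge l$;

(ii) $F$ has an integer point in its relative interior;

(iii) the affine hull of $F$ contains $z_j$ for at least $|J|/\big((k+1)2^k\big)$ indices $j\le l$.

PROOF: Doignon's theorem [7] says that finitely many convex sets in $\mathbb R^k$ have a common integer point if every $2^k$ or fewer of them do. Apply it to the sets

$$
K_T=\operatorname{conv}\{z_j: j\in J\setminus T\},\qquad T\subset J,\quad |T|<|J|/2^k .
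$$

No $2^k$ of these $T$ cover $J$, so the hypothesis holds. Let $g$ be a common integer point.

Call $j\in J$ *active* if $g$ is a convex combination of the $z_i$, $i\ge j$, in which the index $j$ has positive weight. In any representation of $g$, the smallest index with positive weight is active. Hence $g\notin K_T$ when $T$ is the set of active indices, and there must be at least $|J|/2^k$ of them.

For active $j$, let $F_j$ be the face of $\operatorname{conv}\{z_i:i\ge j\}$ that has $g$ in its relative interior. Then $z_j\in F_j$. If $i<j$ are active, then $F_j\subset F_i$, because the relative interior of $F_j$ meets the face $F_i$ of the larger polytope.

The affine hulls of the $F_j$ therefore form a chain, which has at most $k+1$ distinct members. One of them occurs for at least $|J|/((k+1)2^k)$ active indices. Let $l$ be the largest of these indices, and take $F=F_l$. Q.E.D.

We next count what programs without integer restrictions can express. Fix $N\ge2$ and real numbers $\alpha_j,\sigma_j$ for $1\le j\le N$. Call a set of indices *$s$-definable* if it has the form

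$$
\text{(4)}\qquad D=\{j\le l:\ \alpha_jt(w)+u(w)\ge\sigma_j\ \text{ for some } w\in Q\cap W\},
$$

where $Q,t,u$ belong to a program of size at most $s$, $W$ is an affine subspace, and $1\le l\le N$.

**LEMMA 3:** There is a set $H\subset\{1,\dots,N\}$, with $N\in H$ and $|H|\ge N/2$, such that for every $s\ge2$ each $s$-definable subset of $H$ has at most $s^{C_0}\log N$ elements. Here $C_0$ is an absolute constant.

PROOF: We use two standard facts.

(a) An existential formula over the reals with $a$ quantified variables, $\ell$ free variables and $e$ polynomials of degree at most two is equivalent to a Boolean combination of sign conditions on $(2e)^{O(a\ell)}$ polynomials of degree $(2e)^{O(a)}$ in the free variables [2].

(b) A list of $M$ polynomials of degree at most $\Delta$ in $\ell$ variables takes at most $(O(M\Delta))^\ell$ sign vectors [14].

After padding, $Q,t,u,W$ are specified by a vector $\pi$ of $\ell=O(s^3)$ real numbers. Write the matrix inequality as $G_0+\sum w_iG_i=YY^T$, with $Y$ an unknown square matrix. For each $j$, the condition in (4) is then a formula in $\pi$ of type (a), with $a,e=O(s^2)$.

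Thus $D$ is determined by $l$ and by the signs at $\pi$ of $N2^{s^{O(1)}}$ polynomials of degree $2^{s^{O(1)}}$. By (b), the number of $s$-definable sets is at most $N^{s^{C_1}}$, for an absolute constant $C_1\ge1$.

Choose $H$ uniformly among the sets containing $N$. It includes a given set $D$ with probability at most $2^{1-|D|}$. The probability that it includes some $s$-definable set with at least $s^{C_1}\log N+s+2$ elements is therefore at most $2^{-s-1}$. These bounds sum to $1/4$ over $s\ge2$, while $|H|\ge N/2$ has probability at least $1/2$. So a suitable $H$ exists, with $C_0=C_1+2$. Q.E.D.

The lemmas combine into a lower bound that depends only on the value function.

**THEOREM 1:** Let $N\ge2$, $\Lambda=2^{6N^3}$, $1\ge\alpha_1>\dots>\alpha_N>0$ and $\tau_1,\dots,\tau_N>0$. There is a set $H\subset\{1,\dots,N\}$, containing $N$, with the following property. If

(i) $\varphi(0)=0$ and $\varphi\ge0$ on $[0,1]$,

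(ii) $\varphi(\alpha_j)\ge\Lambda\tau_j$ for $j\in H$, and

(iii) $\varphi(\alpha_j)\le\tau_j$ for $j\notin H$,

then every replacement within the factor $2^N$ by $r$ programs, each of size at most $s$ and with at most $k$ integer variables, satisfies

$$
\text{(5)}\qquad r\,2^k s^{C}\ge \frac N{\log N},
$$

where $C$ is an absolute constant.

PROOF: Put $\rho=2^N$ and $\sigma_j=\Lambda\tau_j/(2\rho)$, and take $H$ from Lemma 3. We may assume $2^k\le N$, since otherwise (5) is clear.

For $j\in H$ we have $\psi(\alpha_j)\ge2\sigma_j$, so one of the programs has a feasible point $v_j$ of value at least $\sigma_j$ at $\alpha_j$. A single program supplies $v_j$ for all $j$ in some $J\subset H$ with $|J|\ge N/(2r)$. We work in that program. We may take $k$ to be its number of integer variables, so that $k\le s$. Write $R_j=\alpha_jt+u$.

For $i\in J$ we have $u(v_i)\le\psi(0)=0$ and $R_i(v_i)>0$. Hence $t(v_i)>0$, and therefore

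$$
\text{(6)}\qquad R_j(v_i)>0\quad\text{for all } j\le i .
$$

Apply Lemma 2 to the points $z_j=z(v_j)$, obtaining $l$ and $F$. Let $W$ be the set of $w$ for which $z(w)$ lies in the affine hull of $F$, and let $D$ be given by (4). The points $v_j$ show that

$$
|D|\ge\frac{N}{2r(k+1)2^k}.
$$

We claim that $D\subset H$. Let $j\in D$, and take $w\in Q\cap W$ with $R_j(w)\ge\sigma_j$. Lemma 1 gives $z'\in F$ and $\mu\ge2^{-5N^3}$ such that $\mu z(w)+(1-\mu)z'$ is integral.

Express $z'$ as a convex combination of the $z_i$ with $i\ge l$, and let $w'$ be the same combination of the $v_i$. Then $w'\in Q$, and $R_j(w')>0$ by (6). The point $\mu w+(1-\mu)w'$ satisfies all the restrictions of (1.2), including integrality. Consequently

$$
\rho\,\varphi(\alpha_j)\ge\psi(\alpha_j)\ge\mu\sigma_j\ge2^{N^3-N-1}\tau_j>\rho\,\tau_j .
$$

By (iii), $j\in H$, which proves the claim.

Lemma 3 now gives $|D|\le s^{C_0}\log N$. Since $2(k+1)\le s^3$, inequality (5) follows with $C=C_0+3$. Q.E.D.

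It remains to realize (i)–(iii) by small fractional problems, with $\alpha_j$ and $\tau_j$ fixed before $H$ is known. The first example encodes $H$ in the rational approximations to one number.

**THEOREM 2:** For every $N\ge2$ there are a rational $\omega$ and an integer $q$, with $O(N^4)$ digits, such that every replacement within the factor $2^N$ of

$$
\text{(7)}\qquad
\begin{aligned}
&\text{maximize} && \frac{x_1-\omega x_2+\alpha}{x_2}\\
&\text{subject to} && 0\le x_1\le\omega x_2,\quad 1\le x_2\le q,\quad x_1,x_2\ \text{integer}
\end{aligned}
$$

satisfies $r2^ks^C\ge N/\log N$.

PROOF: Put $\lambda=4\Lambda$, $\alpha_j=\tfrac12\lambda^{-j}$ and $\tau_j=\alpha_j\lambda^{-j}$, and take $H$ from Theorem 1. Let $S=\{0,1,\dots,N+1\}\setminus H$.

We define increasing reduced fractions $a_j/q_j$ for $j\in S$, starting from $a_0/q_0=0/1$. If $i'$ denotes the successor of $i$ in $S$, we require

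$$
\text{(8.1)}\qquad a_{i'}q_i-a_iq_{i'}=1,\qquad \lambda^{i'}\le q_{i'}\le2\lambda^{i'} .
$$

This is possible because the equation prescribes only the residue of $q_{i'}$ modulo $q_i$, and $q_i\le\lambda^{i'}$.

Set $q=q_{N+1}$ and $\omega=a_{N+1}/q$. These have $O(N\log\lambda)=O(N^4)$ digits. Every $(a_i,q_i)$ is feasible. The numerator in (7) never exceeds $\alpha$, and it equals $\alpha$ at $(a_{N+1},q)$. This gives (i).

Let $j\in H$, and take $i\in S$ with $i<j<i'$. By (8.1),

$$
\omega q_i-a_i=\sum_{l\in S,\ i\le l\le N}\frac{q_i}{q_lq_{l'}}\le2\lambda^{-j-1}\le\frac{\alpha_j}2 .
$$

Also $q_i\le2\lambda^{j-1}$. Hence $\varphi(\alpha_j)\ge\alpha_j/(4\lambda^{j-1})=\Lambda\tau_j$, which is (ii).

Let $1\le j\le N$ with $j\notin H$, and let $x$ be feasible. If $x_2\ge q_j$, the value of $x$ at $\alpha_j$ is at most $\alpha_j/q_j\le\tau_j$. Suppose instead that $x_2<q_j$. The identity

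$$
\text{(8.2)}\qquad x_2=q_{l'}(q_lx_1-a_lx_2)+q_l(a_{l'}x_2-q_{l'}x_1)
$$

shows that a fraction in $(a_l/q_l,\ a_{l'}/q_{l'}]$ has denominator at least $q_{l'}$. The intervals with $l'\ge j$ cover $[a_j/q_j,\omega]$, so $x_1/x_2<a_j/q_j$. Then

$$
\omega x_2-x_1\ge\frac{a_jx_2-q_jx_1}{q_j}\ge\frac1{q_j}\ge\alpha_j,
$$

and the value of $x$ is at most zero. This proves (iii), and Theorem 1 applies. Q.E.D.

With one integer variable we store $H$ in the digits of a number instead. Given $h\ge1$, a base $B\ge2$, a constant $\zeta_0=\omega\ge0$ and $U\ge\omega B^{2^h}$, consider the $6h$ inequalities

$$
\text{(9)}\qquad 0\le\theta_i\le1,\qquad|\zeta_{i+1}-\zeta_i|\le U\theta_i,\qquad|\zeta_{i+1}-B^{2^i}\zeta_i|\le U(1-\theta_i),
$$

for $0\le i<h$. When each $\theta_i$ is 0 or 1, they have exactly one solution $\zeta$, and it has $\zeta_h=\omega B^{\sum2^i\theta_i}$. In the next example the $\theta_i$ are continuous, and the ratio itself forces them to be nearly binary.

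**THEOREM 3:** For every $h\ge1$ there is a problem (1.1) with one integer variable, $m=12h+4$ inequalities and $L=O(24^h)$, every replacement of which within the factor $2^{2^h}$ satisfies

$$
k\ge h-\log h-\log r-C\log s .
$$

PROOF: Let $N=2^h$, $\lambda=\Lambda^2$ and $E_i=(3^i-1)/2$. For $1\le j\le N$ write $j-1=\sum_{i<h}2^i\varepsilon_i$ with $\varepsilon_i\in\{0,1\}$, and put

$$
e_i=\sum_{l<i}3^l\varepsilon_l\in[0,E_i],\qquad\alpha_j=\lambda^{-e_h},\qquad\tau_j=\frac{\alpha_j^2}{2\Lambda}.
$$

The $\alpha_j$ decrease strictly from $\alpha_1=1$. Take $H$ from Theorem 1, and put $\omega=\sum_{j\notin H}2\cdot4^{-j}$, the sum being over $1\le j\le N$. The fractional part of $4^{j-1}\omega$ lies in $[0,\frac16]$ if $j\in H$, and in $[\frac12,\frac23]$ otherwise.

The constraints begin with (9), for $B=4$ and $U=4^N$. With the constants $\xi_0=\eta_0=1$, we add for $0\le i<h$

$$
\text{(10.1)}\qquad
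\begin{aligned}
&\xi_{i+1}\ge\xi_i, &&\xi_{i+1}\ge\lambda^{3^i}\theta_i, &&\xi_{i+1}\ge\lambda^{3^i}\big(\xi_i-\lambda^{E_i}(1-\theta_i)\big),\\
&\eta_{i+1}\ge\eta_i, &&\eta_{i+1}\ge\lambda^{3^i}(1-\theta_i), &&\eta_{i+1}\ge\lambda^{3^i}\big(\eta_i-\lambda^{E_i}\theta_i\big).
\end{aligned}
$$

The problem is

$$
\text{(10.2)}\qquad
\begin{aligned}
&\text{maximize} && \frac{\alpha-\tfrac12\lambda^{-E_h}(\eta_h-1)}{\xi_h}\\
&\text{subject to} && (9),\ (10.1),\quad \xi_h\le\lambda^{E_h},\quad\eta_h\le\lambda^{E_h},\\
&&& 0\le\zeta_h-x_1\le\tfrac16,\quad x_1\ \text{integer}.
\end{aligned}
$$

There are $12h+4$ inequalities. They define a bounded set on which $\xi_h,\eta_h\ge1$, and the data have $O(3^hN^3)=O(24^h)$ digits.

For $j\in H$, substitution shows that

$$
\theta_i=\varepsilon_i,\qquad\xi_i=\lambda^{e_i},\qquad\eta_i=\lambda^{E_i-e_i},\qquad x_1=\lfloor4^{j-1}\omega\rfloor,
$$

with $\zeta$ determined by (9), is feasible. Its value at $\alpha_j$ is at least $\alpha_j^2/2=\Lambda\tau_j$, which is (ii). The point for $j=N\in H$ has $\eta_h=1$, which gives (i).

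To prove (iii), fix $j$ and suppose that a feasible point has value greater than $\tau_j$ at $\alpha_j$. We must show that $j\in H$. The numerator lies in $(0,\alpha_j]$, so $\eta_h\le3\lambda^{E_h-e_h}$ and $\xi_h\le2\Lambda\lambda^{e_h}$. With $K_i=2^{h-i+1}\Lambda$, this gives the case $i=h$ of

$$
\text{(10.3)}\qquad \xi_i\le K_i\lambda^{e_i},\qquad\eta_i\le K_i\lambda^{E_i-e_i}.
$$

Assume (10.3) for $i+1$, and suppose first that $\varepsilon_i=0$. Then $e_{i+1}=e_i$, and (10.1) yields

$$
\xi_i\le K_{i+1}\lambda^{e_i},\qquad\theta_i\le K_{i+1}\lambda^{e_i-3^i}\le K_{i+1}/\lambda .
$$

Since $E_{i+1}=E_i+3^i$ and $2e_i<3^i$, it also yields

$$
\eta_i\le\lambda^{-3^i}\eta_{i+1}+\lambda^{E_i}\theta_i
\le K_{i+1}\big(\lambda^{E_i-e_i}+\lambda^{E_i+e_i-3^i}\big)\le K_i\lambda^{E_i-e_i}.
$$

The case $\varepsilon_i=1$ follows on interchanging $\xi$ with $\eta$, $\theta_i$ with $1-\theta_i$, and $e_i$ with $E_i-e_i$. By downward induction, (10.3) holds for all $i$, and

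$$
|\theta_i-\varepsilon_i|\le K_1/\lambda=N/\Lambda .
$$

By (9), it follows that $|\zeta_{i+1}-4^{2^i\varepsilon_i}\zeta_i|\le4^NN/\Lambda$. Later steps magnify each such error by at most $4^N$. Therefore

$$
|\zeta_h-4^{j-1}\omega|\le hN16^N/\Lambda<\tfrac13 .
$$

But $\zeta_h$ lies in $\mathbb Z+[0,\frac16]$, which is at distance $\frac13$ from $\mathbb Z+[\frac12,\frac23]$. Hence $j\in H$. Taking logarithms in (5) completes the proof. Q.E.D.

**REMARK 1:** Theorems 2 and 3 cover the formulations used in [4] and [15]. There only the inequalities are counted, and $k$ affine forms are required to be integral. Taking the $s$ slacks, the $k$ forms, $t$ and $u$ as the variables gives a program (1.2) of size $O(s+k)$.

In [15] the objective may depend arbitrarily on the weights, provided that each feasible point has a fixed lift which reproduces its value. On the affine hull of these lifts the objective is automatically affine in $\alpha$, and we may restrict the program to that hull.

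In particular, mixed-integer extension complexity is not preserved by projective maps. For problem (10.2), $\operatorname{conv}X$ has a formulation with $m$ inequalities and one integer variable. Its image under (2) needs $\Omega(m)$ integer variables in every formulation with $2^{o(m)}$ inequalities.

**REMARK 2:** Long data cannot be avoided in a statement like Theorem 3. Suppose $\varphi(0)=0$. The function $\varphi$ is convex and piecewise linear, and its slopes are values of $1/(d^Tx+\beta)$. They fall into $(mL)^{O(1)}$ classes of the form $[2^i,2^{i+1})$.

On $[0,1]$, keep the line of the first piece in each class. That line is at least $\varphi/2$ throughout its class, and it is nowhere above $\varphi$. Maximizing over convex combinations of these lines is a linear program of size $(mL)^{O(1)}$, with $k=0$, which is a replacement within the factor two.

We turn to the upper bound, which uses (9) to read a table.

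**THEOREM 4:** Every problem (1.1) with $p\ge1$ has an exact replacement by one mixed-integer linear program of size

$$
O\big(m+(p-1)\log(mL)\big).
$$

Its constraints depend on neither $c$ nor $\alpha$.

PROOF: The ratio at a convex combination of points is a weighted mean of its values at those points. It therefore suffices to maximize over the vertex set $V$ of the rational polytope $\operatorname{conv}X$. Note that $n<m$, by boundedness.

We first count $V$. Each $v\in V$ is a vertex of the slice obtained by fixing its integer coordinates. So there are $n-p$ rows, tight at $v$, whose equations express the continuous variables as affine functions of the integer ones. Substitution gives a polytope in $\mathbb R^p$ with at most $m$ inequalities, each of encoding length at most $\Phi=(mL)^{O(1)}$. The point $(v_1,\dots,v_p)$ is a vertex of its integer hull.

By Cook, Hartmann, Kannan and McDiarmid [6], such a hull has at most $2m^p(6p^2\Phi)^{p-1}$ vertices. There are at most $2^m$ choices of rows. Thus $|V|\le2^h$ for some positive integer $h=O(m+(p-1)\log(mL))$.

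List the images of $V$ under (2), with repetitions, as $\bar g+g^{(j)}/q$ for $0\le j<2^h$. Here $\bar g$ is a fixed rational vector, $q$ is a positive integer, and $g^{(j)}\in\{0,\dots,M-1\}^{n+1}$ for a suitable integer $M\ge2$. Put

$$
B=4M^{n+1},\qquad P_j=\sum_{l=0}^nM^lg^{(j)}_l,\qquad\omega=\sum_jP_jB^{-j}.
$$

Since $0\le P_j<B/4$, the fractional part of $B^j\omega$ is at most $\frac13$, and its integer part is congruent to $P_j$ modulo $B$.

Impose (9), together with

$$
\text{(11)}\qquad 0\le\zeta_h-BI-\sum_{l=0}^nM^lg_l\le\tfrac13,\qquad0\le g_l\le M-1,
$$

and require the $\theta_i$, the $g_l$ and $I$ to be integers. For $j=\sum2^i\theta_i$ these constraints have exactly one solution, and it has $g=g^{(j)}$. Hence $(y,t)=\bar g+g/q$ ranges precisely over the images of $V$. Maximizing $c^Ty+\alpha t$ gives $\varphi(\alpha)$, and the size is $O(h+n)$. Q.E.D.

Theorems 2–4 may be collected as follows.

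**THEOREM 5:** There is a constant $\gamma>0$ such that, for replacement by a single program (1.2), the following hold.

| Problems (1.1) | Always attainable (exact, linear) | Necessary for some problem (even within a factor of two, semidefinite) |
|---|---|---|
| (i) $p=1$, $m$ large, $L$ unrestricted | $k\le s=O(m)$ | $k\ge\gamma m$ or $s\ge2^{\gamma m}$ |
| (ii) $p=2$, $m=4$, $L$ large | $k\le s=O(\log L)$ | $k\ge\gamma\log L$ or $s\ge L^{\gamma}$ |

PROOF: The middle column is Theorem 4. For (i), use Theorem 3 with $h=\lfloor(m-4)/12\rfloor$, repeating inequalities if necessary. For (ii), use Theorem 2 with $N$ of order $L^{1/4}$. Q.E.D.

## CONCLUSION

When the numerator is confined to the objective, a denominator can be removed at little cost if the variables are continuous or 0–1. One general integer variable can already force a number of new integer variables proportional to the number of constraints, unless the size becomes exponential. Two can force programs of unbounded size. By (5), using two programs as in [5], or any fixed number of them, changes the lower bound on $k$ only by a constant.

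These results concern the size of formulations rather than running time. The program of Theorem 4 may have very long coefficients, and its construction lists the vertices. We have not determined how many integer variables an *exact* replacement of polynomial size needs when $p=1$ and $L$ is polynomial in $m$.

## ACKNOWLEDGMENT

Several ingredients are borrowed. Removing integer restrictions by passing to affine subspaces is the idea of [10] and [4]. The first step of Lemma 2 is the integer centerpoint argument; see Basu and Oertel [1]. Counting arguments for formulations of polygons appear in [8], and the count in Lemma 3 is of the kind used by Hrubeš [11]. Reading a table from the digits of one number by rounding is a familiar device.

## BIBLIOGRAPHY

[1] Basu, A., and Oertel, T., "Centerpoints: A Link between Optimization and Convex Geometry," SIAM Journal on Optimization, 27, 866–889 (2017).

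[2] Basu, S., Pollack, R., and Roy, M.-F., "On the Combinatorial and Algebraic Complexity of Quantifier Elimination," Journal of the ACM, 43, 1002–1045 (1996).

[3] Borrero, J. S., Gillen, C., and Prokopyev, O. A., "Fractional 0–1 Programming: Applications and Algorithms," Journal of Global Optimization, 69, 255–282 (2017).

[4] Cevallos, A., Weltge, S., and Zenklusen, R., "Lifting Linear Extension Complexity Bounds to the Mixed-Integer Setting," Proceedings of SODA (2018); arXiv:1712.02176.

[5] Charnes, A., and Cooper, W. W., "Programming with Linear Fractional Functionals," Naval Research Logistics Quarterly, 9, 181–186 (1962).

[6] Cook, W., Hartmann, M., Kannan, R., and McDiarmid, C., "On Integer Points in Polyhedra," Combinatorica, 12, 27–37 (1992).

[7] Doignon, J.-P., "Convexity in Cristallographical Lattices," Journal of Geometry, 3, 71–85 (1973).

[8] Fiorini, S., Rothvoß, T., and Tiwary, H. R., "Extended Formulations for Polygons," Discrete & Computational Geometry, 48, 658–668 (2012).

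[9] He, T., Liu, S., and Tawarmalani, M., "Convexification Techniques for Fractional Programs," arXiv:2310.08424 (2023).

[10] Hildebrand, R., Weismantel, R., and Zenklusen, R., "Extension Complexity Lower Bounds for Mixed-Integer Extended Formulations," Proceedings of SODA (2017); arXiv:1611.00707.

[11] Hrubeš, P., "On the Complexity of Computing a Random Boolean Function over the Reals," Theory of Computing, 16 (2020).

[12] Lubin, M., Vielma, J. P., and Zadik, I., "Mixed-Integer Convex Representability," Mathematics of Operations Research, 47, 720–749 (2022).

[13] Pikhurko, O., "Lattice Points in Lattice Polytopes," Mathematika, 48, 15–24 (2001); arXiv:math/0008028.

[14] Pollack, R., and Roy, M.-F., "On the Number of Cells Defined by a Set of Polynomials," Comptes Rendus de l'Académie des Sciences, Série I, 316, 573–577 (1993).

[15] Schade, J., Sinha, M., and Weltge, S., "Lower Bounds on the Complexity of Mixed-Integer Programs for Stable Set and Knapsack," arXiv:2308.16711 (2023).

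[16] Yue, D., Guillén-Gosálbez, G., and You, F., "Global Optimization of Large-Scale Mixed-Integer Linear Fractional Programming Problems: A Reformulation-Linearization Method and Process Scheduling Applications," AIChE Journal, 59, 4255–4272 (2013).
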